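\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cB}{\mathcal B}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{\textbf{Sharp Bounds on the Sparsity Gap of Nonnegative $\ell_1$-Minimization for Matrices with Many Irredundant Columns}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Zhao distinguished the equivalence of nonnegative $\ell_0$- and $\ell_1$-problems, where $\ell_1$-minimization has to find some sparsest solution, from their strong equivalence, where the sparsest solution must also be unique. We study how much a guarantee that is uniform in the right-hand side can gain from the weaker notion, or from asking only for a nearly sparsest solution. Call an $m\times n$ matrix irredundant if none of its columns is a nonnegative combination of at most two others. We prove that every irredundant matrix with $n>2m$ has a right-hand side for which a basic least $\ell_1$-norm solution has at least $4/3$ times as many nonzeros as a sparsest solution. The threshold $2m$ is best possible, and so is the factor $4/3$ when $m\ge4$. The conclusion also holds for every matrix with an irredundant set of more than $3m$ columns. For $n>2m$ and $2\le K\le m/2$, the smallest worst-case factor allowed by the range space property (RSP) of order $K$ is exactly $2K/(K+1)$. For $K\ge2$, an irredundant matrix with $n$ columns needs $\min\{2K,\lceil n/2\rceil\}$ rows to give equivalence for all $K$-sparse nonnegative vectors, and this many suffice. The lower bounds come from counting signs in the simplex tableaux of all bases that satisfy a weighted RSP.

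\section{Introduction}

Let $A$ be a real $m\times n$ matrix, and let $\|x\|_0$ count the nonzero entries of $x$. The $\ell_0$-problem
\begin{equation}\label{P0}
\sigma(b)=\min\{\|x\|_0:\ Ax=b,\ x\ge0\}
\end{equation}
is usually approached through the $\ell_1$-problem
\begin{equation}\label{P1}
\min\{\|x\|_1:\ Ax=b,\ x\ge0\}.
\end{equation}
Following Zhao [1], we call the two problems \emph{equivalent} if (\ref{P1}) has a unique solution and this solution is optimal for (\ref{P0}). They are \emph{strongly equivalent} if, in addition, (\ref{P0}) has no other optimal solution. The same distinction is made in [2] for problems without sign constraints.

Zhao characterized equivalence at a single $b$ by a range space property (RSP). He also proved that (\ref{P1}) recovers all $K$-sparse nonnegative vectors exactly when $A^T$ has the \emph{RSP of order $K$}. This means that for every index set $S$ with $|S|\le K$, the range of $A^T$ contains a vector equal to $1$ on $S$ and smaller than $1$ elsewhere. That condition forces strong equivalence. Zhao showed by examples that equivalence covers more systems, and he left open the question of a global condition for it. We ask how much any such condition could deliver:
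\begin{itemize}
\item[(a)] How many columns can $A$ have if the two problems are equivalent for every feasible $b$?
\item[(b)] If we may choose $A$, how nearly sparsest can the solution of (\ref{P1}) be guaranteed to be?
\item[(c)] Does equivalence for all $K$-sparse vectors need fewer measurements than their exact recovery?
\item[(d)] If $A^T$ has the RSP of order $K$, how badly must (\ref{P1}) fail beyond sparsity $K$?
\end{itemize}

A solution is \emph{basic} if the columns in its support are linearly independent. We define the \emph{sparsity gap} of $A\ne0$ by
$$
\gamma(A)=\max\left\{\frac{\|x^*\|_0}{\sigma(b)}:\ b\neq0,\ x^*\text{ is a basic optimal solution of (\ref{P1})}\right\}.
$$
We say that $A$ has \emph{equivalence of order $K$} if (\ref{P0}) and (\ref{P1}) are equivalent whenever $\sigma(b)\le K$.

The limits of exact recovery are well understood. Donoho and Tanner [3] described it by neighborliness, and null space descriptions appear in [4, 5]. The moment curve gives exact recovery of all $K$-sparse nonnegative vectors with $m=2K$ for every $n$ [3, 6]. The matching lower bound is Radon's argument. If $n\ge m+2$, then $A$ has a nonzero null vector with at most $m+2$ nonzero entries, summing to zero. Its positive and negative parts have the same measurements and the same $\ell_1$-norm. Neither is recovered, so $m\ge2K$.

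This argument can be adapted to equivalence when the columns are in general position. It says nothing about equivalence for other matrices, since the two tied vectors may both lose to a third that is sparser than either (see Example 3.8). The lower bounds for signed vectors in [7] also concern recovery. Hardness results for finding or approximating sparsest solutions [8, 9] concern the worst matrices, whereas questions (a)--(d) concern the best ones. We know of no earlier lower bound on the sparsity gap that allows arbitrary dependences among the columns.

Some hypothesis is needed, because any number of distinct unit vectors in $R^2$ form a matrix with $\gamma(A)=1$. It turns out to be enough to limit this kind of crowding within planes. We call a set of columns \emph{irredundant} if none of them is a nonnegative combination of at most two others in the set. This holds if every three of them are linearly independent, or if they generate distinct extreme rays of a pointed cone. It holds for all columns of $A$ if $A^T$ has the RSP of order $2$.

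Our main result, Theorem 3.3, shows that \emph{$\gamma(A)\ge4/3$ for every irredundant matrix with $n>2m$}. The matrix $[I,-I]$ has $n=2m$ and gap $1$, while for $m\ge4$ and every $n>2m$ some irredundant matrix has gap $4/3$. So for $m\ge4$ the smallest gap of an irredundant matrix jumps from $1$ to $4/3$ as $n$ passes $2m$, and then stays there. This answers (a) and (b) for irredundant matrices. If more than $3m$ columns form an irredundant set, the bound $4/3$ holds whatever the other columns are.

For (c), the least number of rows of an irredundant matrix with $n$ columns and equivalence of order $K\ge2$ is $\min\{2K,\lceil n/2\rceil\}$. Hence, for such matrices, equivalence saves no measurement once $n\ge4K$. For (d), the smallest gap allowed by the RSP of order $K$ is exactly $2K/(K+1)$ when $n>2m$ and $2\le K\le m/2$. When $m<n\le2m$ we obtain a lower bound, but do not determine the minimum in general.

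Several ingredients have earlier sources. Our sign count is the count of edges of a simple polyhedron from their two ends, familiar from proofs of the Dehn--Sommerville relations [10]. The averaging that follows is modeled on Casagrande's bounds for the number of vertices of a simplicial reflexive polytope [11]. She averages lattice distances, and we average numbers of signs, which needs no integrality. The descent in Lemma 3.2 is known for planar point sets closed under crossings of segments; see Card\'o [12, Lemma 4.3]. The matrices attaining $2K/(K+1)$ are built from the classical moment curve [3, 6]. The new part is the matching lower bounds.

Sect.\ 2 proves the sign count. Sect.\ 3 derives the bound $4/3$ and examines its sharpness. Sect.\ 4 treats questions (c) and (d), and Sect.\ 5 lists what remains open.

\section{Sign balance of RSP bases}

We write $a_1,\dots,a_n$ for the columns of $A$, $A_S$ for the submatrix with columns indexed by $S$, $e$ for a vector of ones, and $\mathcal R(A^T)$ for the range of $A^T$. The feasible right-hand sides form the cone $C=\{Ax:x\ge0\}$. In this section $A$ has rank $m$.

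A \emph{basis} is an index set $G$ of size $m$ with $A_G$ nonsingular. Each $u\in R^m$ has a unique expansion
$$u=\sum_{i\in G}\lambda_{G,i}(u)\,a_i .$$
Let $p_G(u)$ and $q_G(u)$ be the numbers of positive and of negative coefficients in it. For $w\in R^n$, the reduced costs are
$$r_{G,j}(w)=w_j-\sum_{i\in G}\lambda_{G,i}(a_j)\,w_i,\qquad j=1,\dots,n.$$
They vanish for $j\in G$. Call $w$ \emph{generic} if $r_{G,j}(w)\ne0$ for all bases $G$ and all $j\notin G$. This excludes finitely many hyperplanes. To break ties in (\ref{P1}), we fix a generic $w>0$ so close to $e$ that
\begin{equation}\label{close}
r_{G,j}(e)<0\quad\text{implies}\quad r_{G,j}(w)<0\qquad\text{for all $G$ and $j$.}
\end{equation}
If $e$ is generic, we take $w=e$.

We call $G$ an \emph{RSP basis} if $r_{G,j}(w)>0$ for all $j\notin G$, and we denote the set of RSP bases by $\cB$. Let $y_G$ solve $A_G^Ty_G=w_G$, so that $r_{G,j}(w)=w_j-a_j^Ty_G$. Then $G\in\cB$ says that $A^Ty_G$ equals $w$ on $G$ and is smaller than $w$ elsewhere. This is the weighted RSP of [1, Remark 3.6].

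\head{Lemma 2.1} \emph{{\rm(i)} Every $b\in C$ equals $Ax$ for some $x\ge0$ supported in an RSP basis.}

\emph{{\rm(ii)} Any such $x$ is the unique minimizer of $w^Tz$ subject to $Az=b$, $z\ge0$. It is also a basic optimal solution of (\ref{P1}).}

\pf The weighted linear program is feasible and bounded below, so it has a basis that is both primal and dual feasible [13]. The nonbasic reduced costs are nonnegative, and hence positive because $w$ is generic. This gives (i).

If $x$ is supported in $G\in\cB$ and $z$ is feasible, then
$$w^Tz-w^Tx=\sum_{j\notin G}r_{G,j}(w)z_j .$$
The sum is positive unless $z$ is supported in $G$, in which case $z=x$. The same identity holds with $e$ in place of $w$, and $r_{G,j}(e)\ge0$ by (\ref{close}). This gives (ii). \eop

We denote this solution by $\Delta(b)$. It has at most $m$ nonzeros, and $\Delta(0)=0$. All our lower bounds are proved for $\Delta$, so they hold for one fixed way of breaking ties. If $e$ is generic, then $\Delta(b)$ is the only solution of (\ref{P1}).

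The next lemma turns an expansion with many positive coefficients into a failure of $\ell_1$-minimization.

\head{Lemma 2.2} \emph{Let $G\in\cB$, $z\ge0$, $p=p_G(Az)$ and $q=q_G(Az)$. There are vectors $x\ge z$ and $x'\ge z$ such that}
\begin{align}
\|x\|_0&\le q+\|z\|_0, & \|\Delta(Ax)\|_0&=p+q,\label{test1}\\
\|x'\|_0&\le m-p+\|z\|_0, & \|\Delta(Ax')\|_0&=m.\label{test2}
\end{align}
\emph{Both $\Delta(Ax)$ and $\Delta(Ax')$ are supported in $G$.}

\pf Put $\lambda_i=\lambda_{G,i}(Az)$. Obtain $x$ from $z$ by adding $2|\lambda_i|$ to entry $i$ whenever $\lambda_i<0$. Then $Ax=\sum_{i\in G}|\lambda_i|a_i$, and by Lemma 2.1 the numbers $|\lambda_i|$ are the entries of $\Delta(Ax)$ on $G$. Obtain $x'$ from $x$ by adding $1$ to each entry $i\in G$ with $\lambda_i=0$. All coefficients of $Ax'$ in the basis $G$ are positive, and Lemma 2.1 applies again. \eop

We now show that, summed over all RSP bases, positive coefficients are at least as frequent as negative ones.

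\head{Theorem 2.3} \emph{For every $u\in C$,}
\begin{equation}\label{balance}
\sum_{G\in\cB}p_G(u)\ \ge\ \sum_{G\in\cB}q_G(u).
\end{equation}

\pf Consider the pairs $(G,i)$ with $G\in\cB$ and $i\in G$. Call such a pair \emph{inner} if $\lambda_{G,i}(a_j)<0$ for some $j$. We match the inner pairs by a dual simplex pivot.

Let $(G,i)$ be inner, and let $d$ satisfy $d^Tv=\lambda_{G,i}(v)$ for all $v\in R^m$. The equations $a_l^Ty=w_l$, $l\in G\setminus\{i\}$, define the line $y=y_G-sd$. On this line,
$$w_j-a_j^Ty=r_{G,j}(w)+s\,\lambda_{G,i}(a_j),$$
which equals $s$ for $j=i$. So the part of the line with $A^Ty\le w$ is a segment $0\le s\le s^*$, where $0<s^*<\infty$. At $s^*$ some constraint $i'$ with $\lambda_{G,i}(a_{i'})<0$ becomes active. Hence $G'=(G\setminus\{i\})\cup\{i'\}$ is a basis, and
\begin{equation}\label{step}
y_{G'}=y_G-s^*d .
\end{equation}
Since $w$ is generic, the constraints active at $y_{G'}$ are exactly those in $G'$. Thus $i'$ is unique and $G'\in\cB$. Moreover,
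\begin{equation}\label{flip}
\lambda_{G',i'}=\frac{\lambda_{G,i}}{\lambda_{G,i}(a_{i'})},
\end{equation}
because both linear functionals vanish on $a_l$ for $l\in G\setminus\{i\}$ and equal $1$ on $a_{i'}$. In particular $\lambda_{G',i'}(a_i)<0$, so $(G',i')$ is inner. It determines the same segment, whose other end is $y_G$. Therefore $(G,i)\mapsto(G',i')$ is an involution of the inner pairs.

Now suppose that $\lambda_{G,i}(u)<0$. As $u$ is a nonnegative combination of columns, $(G,i)$ is inner, and (\ref{flip}) gives $\lambda_{G',i'}(u)>0$. So the involution maps the pairs counted on the right of (\ref{balance}) injectively to pairs counted on the left. \eop

\head{Example 2.4} For $A=[I_2,-e]$, all three bases are RSP bases. A column has $(p,q)=(1,0)$ in the two bases that contain it, and $(p,q)=(0,2)$ in the third. Here (\ref{balance}) is an equality.

\section{RSP-based lower bounds for $\ell_1$-minimization}

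Deleting dependent rows of $A$ changes neither the feasible sets nor the linear relations among the columns. It can only decrease $m$, so we may assume rank $m$ when proving the lower bounds below. We first extend irredundancy to allow a limited amount of crowding.

\head{Definition 3.1} \emph{A vector lies \textbf{between} $a$ and $c$ if $a,c$ are linearly independent and the vector equals $\alpha a+\beta c$ with $\alpha,\beta>0$. Let $t\ge0$ be an integer. A set of columns is \textbf{$t$-irredundant} if its members are nonzero, none is a positive multiple of another, and at most $t$ members lie between any two members. A matrix is $t$-irredundant if the set of all its columns is.}

\medskip
Thus $0$-irredundant means irredundant. A \emph{fork} is a triple $(a;c,c')$ of linearly independent columns of $A$ such that some column lies between $a$ and $c$, and some column lies between $a$ and $c'$.

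\head{Lemma 3.2} \emph{If $\|\Delta(b)\|_0\le2$ whenever $\sigma(b)\le2$, then $A$ has no fork.}

\pf Suppose that forks exist. Choose a fork $(a;c,c')$ whose cone contains as few columns as possible. There are columns $v,v'$ and positive numbers $\alpha,\alpha',\beta,\beta'$ with $\alpha v=a+\beta c$ and $\alpha'v'=a+\beta'c'$. Put
$$b=a+\beta c+\beta'c'=\alpha v+\beta'c'=\alpha'v'+\beta c.$$

For $s>0$ we have $\sigma(b+sc')\le2$, so the support of $\Delta(b+sc')$ has at most two elements. One set $F$ occurs as this support for a sequence of values $s\downarrow0$. The corresponding vectors $b+sc'$ span the plane $\mathrm{span}\{v,c'\}$. Hence $|F|=2$, and the columns of $A_F$ span this plane. The cone generated by these columns is closed, so it contains $b$. Since $F$ lies in an RSP basis, Lemma 2.1 shows that $\Delta(b)$ is supported in $F$.

Applying the same argument to $b+sc$, we find that $\Delta(b)$ is also supported in a two-element set $F'$ whose columns span $\mathrm{span}\{v',c\}$. The two planes differ, so $|F\cap F'|\le1$. Thus $b$ is a positive multiple of a column.

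That column lies between $c$ and $v'$, and $v$ lies between $c$ and $a$. Hence $(c;a,v')$ is a fork. Its cone is contained in the cone of $(a;c,c')$, and it omits $c'=(\alpha'v'-a)/\beta'$. This contradicts the choice of the fork. \eop

Combining this lemma with the sign balance gives the main result.

\head{Theorem 3.3} \emph{Let $A$ be an $m\times n$ matrix and $t\ge0$ an integer. Suppose that either}
\begin{itemize}
\item[(i)] \emph{$A$ is $t$-irredundant and $n>(t+2)m$, or}
\item[(ii)] \emph{$A$ has a $t$-irredundant set of more than $(t+3)m$ columns.}
\end{itemize}
\emph{Then there is a nonzero $b\in C$, with $k=\sigma(b)\le m/2+1$, for which (\ref{P1}) has a basic optimal solution $x^*$ satisfying}
\begin{equation}\label{main}
\|x^*\|_0\ \ge\ \max\{2k-2,\ k+1\}.
\end{equation}
\emph{In particular, $\gamma(A)\ge4/3$.}

\pf Let $\varphi(k)=\max\{2k-2,k+1\}$. This function is increasing, and $\varphi(k)\ge4k/3$ for all $k\ge1$. A basic solution has at most $m$ nonzeros, so (\ref{main}) implies $k\le m/2+1$. It therefore suffices to refute the assumption
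\begin{equation}\label{good}
\|\Delta(b)\|_0<\varphi(\sigma(b))\qquad\text{for all nonzero }b\in C.
\end{equation}
Under (\ref{good}), Lemma 3.2 shows that $A$ has no fork. Let $E$ index all columns in case (i), and the given set of columns in case (ii).

Fix $G\in\cB$. For $j\in E$, write $p=p_G(a_j)$ and $q=q_G(a_j)$. Then $p+q\ge1$, since $a_j\ne0$. Apply (\ref{test1}) with $z$ the $j$th unit vector. By (\ref{good}),
$$p+q<\varphi(q+1)=q+\max\{q,2\}.$$
Hence
\begin{equation}\label{types}
p-q\le-1\qquad\text{unless}\qquad(p,q)=(1,0)\ \text{ or }\ (p,q)=(1,1).
\end{equation}

We count the two exceptional types. For $i\in G$, let $U_i$ be the set of $j\in E$ for which $a_j$ is a positive multiple of $a_i$. Then $|U_i|\le1$. Let $V_i$ be the set of $j\in E$ of type $(1,1)$ whose negative coefficient is at $i$. By (\ref{types}),
\begin{equation}\label{charge}
\sum_{j\in E}\bigl(1+p_G(a_j)-q_G(a_j)\bigr)\ \le\ \sum_{i\in G}\bigl(2|U_i|+|V_i|\bigr).
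\end{equation}

For $j\in V_i$, the column $a_j$ is a positive multiple of $a_l-sa_i$ for some $l\in G\setminus\{i\}$ and $s>0$. So $a_l$ lies between $a_i$ and $a_j$. If $j,j'\in V_i$ had different indices $l$, then $(a_i;a_j,a_{j'})$ would be a fork. Thus $l$ is the same throughout $V_i$. The values of $s$ are distinct, because no column indexed by $E$ is a positive multiple of another. List $V_i$ as $j_1,\dots,j_\nu$ in order of increasing $s$. If $\nu\ge1$, then the $\nu$ columns
$$a_l,\ a_{j_1},\ \dots,\ a_{j_{\nu-1}}$$
all lie between $a_i$ and $a_{j_\nu}$.

In case (i) this gives $\nu\le t$, so $2|U_i|+|V_i|\le t+2$. In case (ii), first suppose that $U_i\ne\emptyset$. Then $a_{j_1},\dots,a_{j_{\nu-1}}$ lie between two columns indexed by $E$, so $\nu\le t+1$. If instead $U_i=\emptyset$, we note that $a_{j_2},\dots,a_{j_{\nu-1}}$ lie between $a_{j_1}$ and $a_{j_\nu}$, so $\nu\le t+2$. Either way, $2|U_i|+|V_i|\le t+3$.

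Thus, for every $G\in\cB$, the right side of (\ref{charge}) is at most $(t+2)m$ in case (i) and at most $(t+3)m$ in case (ii). In both cases it is smaller than $|E|$. But Theorem 2.3, applied to each $a_j$, shows that the average of the left side over $G\in\cB$ is at least $|E|$. This is a contradiction. \eop

We next examine the constants. For a block diagonal matrix, both (\ref{P0}) and (\ref{P1}) split into separate problems for the blocks. Hence the gap of such a matrix is the largest gap of a block.

\head{Example 3.4} (The threshold in (i) is attained.) Let the columns of a $2\times(2t+4)$ matrix be the vertices of a regular polygon on the unit circle. Two independent columns are at most $t+1$ steps apart, so the matrix is $t$-irredundant. No three vertices are collinear, so $e$ is generic. The RSP bases are the pairs of adjacent vertices. For $b\ne0$, the unique solution of (\ref{P1}) has one nonzero if $b$ is a positive multiple of a column, and two otherwise. It is therefore always a sparsest solution.

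For even $m$, take $m/2$ such blocks. This gives a $t$-irredundant matrix with $n=(t+2)m$ for which (\ref{P0}) and (\ref{P1}) are equivalent for every $b$. For $t=0$, the matrix $[I_m,-I_m]$ does the same for every $m$.

\medskip
For $t=0$ this is essentially the only extremal matrix.

\head{Corollary 3.5} \emph{Let $A$ be an irredundant $m\times2m$ matrix with $\gamma(A)<4/3$. Then $A$ equals $[I_m,-I_m]$ up to invertible row operations, a permutation of the columns, and positive scalings of the columns.}

\pf The rank of $A$ is $m$ by Theorem 3.3, and (\ref{good}) holds. A column outside a basis cannot have type $(1,0)$ or $(1,1)$, since $A$ is irredundant. So (\ref{types}) gives $p_G(a_j)-q_G(a_j)\le-1$ for the $m$ indices $j\notin G$, where $G\in\cB$. The difference is $1$ for the $m$ indices $j\in G$. Summing over $G$ and $j$ and comparing with (\ref{balance}), we find that all these inequalities are equalities, as is (\ref{balance}) for each column.

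The injection in the proof of Theorem 2.3 is therefore onto for each column. As $\lambda_{G,i}(a_i)=1$, every pair $(G,i)$ is inner. Given $j$, choose $G\in\cB$ to minimize $a_j^Ty_G$. By (\ref{step}), $p_G(a_j)=0$. Hence $j\notin G$ and $q_G(a_j)=1$, so $a_j$ is a negative multiple of another column. The columns thus form $m$ pairs of opposite directions, and these span $R^m$. \eop

To see that $4/3$ cannot be increased, we use the following result of Zhao.

\head{Lemma 3.6} ([1, Theorem 4.3 and Corollary 4.4]) \emph{Let $m<n$. The matrix $A^T$ has the RSP of order $K$ if and only if every $x\ge0$ with $\|x\|_0\le K$ is the unique solution of (\ref{P1}) for $b=Ax$. In that case each such $x$ is also the unique solution of (\ref{P0}).}

\medskip
So the RSP of order $K$ implies equivalence of order $K$. For $K\ge2$ it also implies irredundancy, since distinct $2$-sparse nonnegative vectors must have distinct images.

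\head{Lemma 3.7} \emph{Let $2\le2K\le m<n$ and $N=n-m+2K$. Let $B$ be the $2K\times N$ matrix with columns $(j,j^2,\dots,j^{2K})^T$, $j=1,\dots,N$, and put}
$$A^{(K)}=\begin{pmatrix}B&0\\0&I_{m-2K}\end{pmatrix}.$$
\emph{The transpose of $A^{(K)}$ has the RSP of order $K$. For this matrix, (\ref{P1}) has a unique solution for every feasible $b$, and $\gamma(A^{(K)})\le2K/(K+1)$.}

\pf For $S\subseteq\{1,\dots,N\}$ with $|S|\le K$, the polynomial
$$f(\tau)=1-\prod_{j\in S}(1-\tau/j)^2$$
has degree at most $2K$ and no constant term. So $(f(1),\dots,f(N))^T\in\mathcal R(B^T)$. This vector equals $1$ on $S$ and is smaller than $1$ elsewhere. The entries belonging to the identity block can be chosen freely, which gives the RSP of order $K$.

Suppose that a nonbasic reduced cost of $B$ vanished at $w=e$. Then $B$ would have a null vector $z\ne0$ with $e^Tz=0$ and $\|z\|_0\le2K+1$. This contradicts the nonsingularity of Vandermonde matrices. Thus $e$ is generic for $B$, and the $\ell_1$-problem for $B$ has a unique solution with at most $2K$ nonzeros. If $\sigma(b)\le K$, this is a sparsest solution by Lemma 3.6. Otherwise $\sigma(b)\ge K+1$. Hence $\gamma(B)\le2K/(K+1)$, and the identity block has gap $1$. \eop

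For $m\ge4$ the matrix $A^{(2)}$ is irredundant, and hence $t$-irredundant for every $t$. Therefore \emph{for $m\ge4$ and $n>(t+2)m$, the smallest gap of a $t$-irredundant $m\times n$ matrix is exactly $4/3$.}

Part (ii) of Theorem 3.3 does not follow by applying part (i) to a submatrix, as the next example shows.

\head{Example 3.8} (An extra column can restore equivalence.) Let $m\ge3$, and take the $2m-2$ irredundant columns $(1,\pm f_i)$, where $f_1,\dots,f_{m-1}$ are the unit vectors of $R^{m-1}$. For $b=(2,0)$ there are $m-1$ tied $2$-sparse solutions of (\ref{P1}), so equivalence of order $2$ fails.

Now append the column $(2,0)$. For $b=(\beta,u)$, a nonnegative solution puts the coefficients $\max\{\pm u_i,0\}+s_i$ on $(1,\pm f_i)$, with $s_i\ge0$. It puts $(\beta-\|u\|_1)/2-\sum_is_i$ on the new column. Its $\ell_1$-norm is a constant plus $\sum_is_i$, so $s=0$ is the unique minimizer. Passing to any $s\ne0$ creates at least one nonzero and removes at most one. Hence the two problems are now equivalent for every feasible $b$.

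Theorem 3.3(ii) shows that no repair of this kind, even with any number of new columns, is possible for more than $3m$ irredundant columns.

\head{Remark 3.9} Minimizing $\|Wx\|_1$ for a positive diagonal matrix $W$ amounts to solving (\ref{P1}) for $AW^{-1}$. Positive column scalings preserve $t$-irredundancy. So Theorem 3.3 holds for every weighted $\ell_1$-problem whose weights are positive and do not depend on $b$.

\section{Application to compressed sensing}

We now regard $A$ as a sensing matrix and $b=Ax$ as the measurements of a sparse vector $x\ge0$.

\subsection{Uniform equivalence and uniform recovery}

Success on all $K$-sparse vectors pushes the failure in Theorem 3.3 to a higher sparsity level, where (\ref{main}) gives a factor closer to $2$.

\head{Theorem 4.1} \emph{Let $A$ satisfy (i) or (ii) of Theorem 3.3, and suppose that $A$ has equivalence of order $K\ge1$. Then}
$$m\ge2K\qquad\text{\emph{and}}\qquad\gamma(A)\ge\frac{2K}{K+1}.$$

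\pf Take $b$, $k$ and $x^*$ from Theorem 3.3. Since $\|x^*\|_0>k$, the two problems are not equivalent at $b$. Hence $k\ge K+1$. Therefore $m\ge\|x^*\|_0\ge2k-2\ge2K$, and $\gamma(A)\ge2-2/k\ge2K/(K+1)$. \eop

The theorem limits every matrix condition that guarantees equivalence of order $K$. One such condition is the weak RSP of order $K$, by [1, Theorem 4.6] and the fact that sparsest solutions are basic. Together with the constructions of Sect.\ 3, the theorem gives two exact values.

\head{Corollary 4.2} \emph{Let $n>2m$ and $2\le K\le m/2$. The minimum of $\gamma(A)$ over all $m\times n$ matrices whose transpose has the RSP of order $K$ is $2K/(K+1)$. The minimum over the larger class of irredundant $m\times n$ matrices with equivalence of order $K$ is the same.}

\pf Theorem 4.1 gives the lower bound in the larger class. The matrix $A^{(K)}$ of Lemma 3.7 attains it in the smaller class. \eop

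\head{Corollary 4.3} \emph{Let $K\ge2$. The least number of rows of an irredundant matrix with $n$ columns and equivalence of order $K$ is $\min\{2K,\lceil n/2\rceil\}$.}

\pf If $m<2K$, then $n\le2m$ by Theorem 4.1. This is the lower bound. If $\lceil n/2\rceil\le2K$, it is attained by $[I_m,-I_m]$ with $m=\lceil n/2\rceil$, with the last column deleted when $n$ is odd. Otherwise it is attained by $A^{(K)}$ with $m=2K$. \eop

By Radon's argument, exact recovery needs at least $\min\{2K,n-1\}$ rows. So equivalence does save measurements when $n$ is small relative to $K$. For irredundant matrices and $n\ge4K$, it saves none.

The sign balance also gives a bound for milder undersampling.

\head{Theorem 4.4} \emph{Let $m<n$, $K\ge1$ and $h=\lfloor n/(n-m)\rfloor$.}

(i) \emph{If $A$ is an $m\times n$ matrix and $A^T$ has the RSP of order $K$, then}
$$\gamma(A)\ \ge\ 2-\frac{h+1}{K+1}.$$
\emph{In particular, $\gamma(A)>1$ when $K>h$.}

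(ii) \emph{If $K<h$, there is an $m\times n$ matrix $A$ such that $A^T$ has the RSP of order $K$ and $\gamma(A)=1$.}

\pf (i) Deleting dependent rows does not increase $h$, so assume rank $m$. Summing (\ref{balance}) over all columns, we find $G\in\cB$ with
$$\sum_{j=1}^n\bigl(p_G(a_j)-q_G(a_j)\bigr)\ge0.$$
The indices in $G$ contribute $m$. So for some $j\notin G$, the numbers $p=p_G(a_j)$ and $q=q_G(a_j)$ satisfy
$$q-p\le\lfloor m/(n-m)\rfloor=h-1.$$
Let $x$ be given by (\ref{test1}) with $z$ the $j$th unit vector. We have $x_j>0$, while $\Delta(Ax)$ is supported in $G$. Thus $x$ is not recovered, and Lemma 3.6 gives $q+1\ge\|x\|_0\ge K+1$. In particular $p+q\ge1$, so $Ax\ne0$. Hence
$$\gamma(A)\ge\frac{p+q}{q+1}\ge\frac{2q-h+1}{q+1}=2-\frac{h+1}{q+1}\ge2-\frac{h+1}{K+1}.$$

(ii) The hypothesis says that $K(n-m)\le m$. Take $n-m$ diagonal blocks $[I_K,-e]$ and an identity block of order $m-K(n-m)$. The null space of $[I_K,-e]$ is spanned by the vector of ones. So each right-hand side for this block has exactly one nonnegative solution with a zero entry, and it is the unique solution of both problems. A $K$-sparse vector has a zero entry in every such block. Lemma 3.6 now gives the RSP of order $K$. \eop

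For a fixed ratio $n/m>1$ and $K\le m/2$, Theorem 4.4 and Lemma 3.7 show that the smallest gap under the RSP of order $K$ is $2-\Theta(1/K)$.

\subsection{Sparse vectors with fully dense reconstructions}

The failure in Theorem 3.3 may involve only a few columns, as it does for $A^{(2)}$. We now show that the loss is of order $m$ when $\mathcal R(A^T)$ contains no nonzero sparse vector. No irredundancy is assumed.

\head{Theorem 4.5} \emph{Let $A$ have rank $m\ge2$, let $E$ be a nonempty set of column indices, and let $0<\varepsilon\le1$. Suppose that every nonzero vector of $\mathcal R(A^T)$ has at least $\varepsilon|E|$ nonzero entries in $E$. Then there is an $x\ge0$ with}
$$\|x\|_0\ \le\ \frac m2+\frac{\ln m}{\varepsilon}+\frac32$$
\emph{such that (\ref{P1}), with $b=Ax$, has a basic optimal solution with $m$ nonzeros.}

\pf Draw $\rho=\lceil\varepsilon^{-1}\ln m\rceil$ indices from $E$ independently and uniformly, and let $S$ be the set drawn. For $G\in\cB$ and $i\in G$, the vector $(\lambda_{G,i}(a_j))_{j=1}^n$ is a nonzero element of $\mathcal R(A^T)$. It therefore vanishes on $S$ with probability at most $(1-\varepsilon)^\rho\le1/m$. Fix $S$ so that this happens for at most $|\cB|$ of the $m|\cB|$ pairs $(G,i)$.

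By avoiding finitely many hyperplanes, we can choose $z\ge0$ supported in $S$ such that $\lambda_{G,i}(Az)\ne0$ for all the other pairs. Then
$$\sum_{G\in\cB}\bigl(p_G(Az)+q_G(Az)\bigr)\ge(m-1)|\cB|.$$
By Theorem 2.3, some $G\in\cB$ has $p_G(Az)\ge(m-1)/2$. The vector in (\ref{test2}) has at most $(m+1)/2+\rho$ nonzeros, and its reconstruction has $m$. \eop

For fixed $\varepsilon$ this gives $\gamma(A)\ge2-O((\log m)/m)$, whatever the columns outside $E$ are. The leading term $m/2$ cannot be reduced. Indeed, let $m=2K$ and $n\ge2m$. A nonzero polynomial of degree at most $m$ without constant term has at most $m-1$ positive roots, so $A^{(K)}$ satisfies the hypothesis with $E=\{1,\dots,n\}$ and $\varepsilon=1/2$. Yet it recovers every nonnegative vector with at most $m/2$ nonzeros.

\section{Conclusions}

A count of signs over all RSP bases limits what $\ell_1$-minimization can guarantee uniformly in the right-hand side. For irredundant matrices with $n>2m$, we have proved three bounds: (i) the sparsity gap is at least $4/3$; (ii) equivalence of order $K$ requires $2K$ measurements, as strong equivalence does; (iii) equivalence of order $K$ forces a gap of at least $2K/(K+1)$. The first is attained for $m\ge4$, the second for $K\ge2$, and the third for $2\le K\le m/2$. In each case the extremal matrix already satisfies the RSP of the relevant order, so in this range the weaker notion of equivalence improves none of these worst-case guarantees.

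Three questions remain open. When arbitrary extra columns are allowed, we have located the threshold for an irredundant set only between $2m$ and $3m$ columns. For $m<n\le2m$, we have not determined the smallest gap under the RSP of order $K$ in general. Finally, our arguments use a fixed linear objective, and they do not cover reweighted methods whose weights depend on the measurements.

\bigskip
\noindent\textbf{References}
\begin{enumerate}
\item[1.] Zhao, Y.B.: Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application. arXiv:1312.4163 (2013)

\item[2.] Zhao, Y.B.: RSP-based analysis for sparsest and least $\ell_1$-norm solutions to underdetermined linear systems. IEEE Trans. Signal Process. \textbf{61}, 5777--5788 (2013)

\item[3.] Donoho, D.L., Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. \textbf{102}, 9446--9451 (2005)

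\item[4.] Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse recovery of nonnegative signals with minimal expansion. IEEE Trans. Signal Process. \textbf{59}, 196--208 (2011)

\item[5.] Wang, M., Xu, W., Tang, A.: A unique ``nonnegative'' solution to an underdetermined system: from vectors to matrices. IEEE Trans. Signal Process. \textbf{59}, 1007--1016 (2011)

\item[6.] Gale, D.: Neighborly and cyclic polytopes. Proc. Sympos. Pure Math. \textbf{7}, 225--232 (1963)

\item[7.] Foucart, S., Pajor, A., Rauhut, H., Ullrich, T.: The Gelfand widths of $\ell_p$-balls for $0<p\le1$. J. Complexity \textbf{26}, 629--640 (2010)

\item[8.] Natarajan, B.K.: Sparse approximate solutions to linear systems. SIAM J. Comput. \textbf{24}, 227--234 (1995)

\item[9.] Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoret. Comput. Sci. \textbf{209}, 237--260 (1998)

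\item[10.] Ziegler, G.M.: Lectures on Polytopes. Springer, New York (1995)

\item[11.] Casagrande, C.: The number of vertices of a Fano polytope. Ann. Inst. Fourier \textbf{56}, 121--130 (2006)

\item[12.] Card\'o, C.: Convex hull lattices point generated. arXiv:2407.17210 (2024)

\item[13.] Schrijver, A.: Theory of Linear and Integer Programming. Wiley, New York (1986)
\end{enumerate}

\end{document}
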